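# Sample Efficiency of Model-Free Algorithms for Nearly Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum Markov games, model-free algorithms can learn an $\epsilon$-equilibrium in $\widetilde O(H^3SAB/\epsilon^2)$ episodes, matching model-based algorithms. Their variance reduction needs a reference value function, which exists because the gap between the two players' value estimates eventually closes. We ask what happens when the gap cannot close, because the two rewards cancel only up to an error $\rho$ per step. For small $\epsilon$, large state spaces and bounded action sets, we show that the model-free sample complexity of learning a Markov equilibrium is
$$\widetilde\Theta\Big(\min\{1+\rho^2H^2,\ H\}\cdot\frac{H^3S}{\epsilon^2}\Big),$$
whereas the model-based complexity is $\widetilde\Theta(H^3S/\epsilon^2)$ for every $\rho$. Model-free learning therefore stays optimal only up to $\rho\approx1/H$, and it has lost a full factor of $H$ by $\rho\approx1/\sqrt H$. The lower bound holds for every learner with $S^{1+c}$ bits of memory, for an absolute constant $c>0$, and it allows mixed and correlated outputs. Its proof turns such a learner into a query algorithm with few rounds, and uses the query hardness of Sperner's lemma to stop the learner from exploiting ties.

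## 1 Introduction

Algorithms for multi-agent reinforcement learning (MARL) are commonly divided by what they store. Model-based methods keep an estimate of the transition kernel, whose size is quadratic in the number of states $S$. Model-free methods keep a few tables of size $HSAB$, where $H$ is the horizon and $A,B$ are the numbers of actions. A basic question is how many samples this saving costs.

For two-player zero-sum Markov games, Feng, Yin, Wang, Yang and Liang [1] showed that Q-learning can match the model-based rate $\widetilde O(H^3SAB/\epsilon^2)$ of [2]. They use the reference-advantage decomposition [3]. A rough *reference* value function is frozen early and averaged over all samples, so that only a small correction must be estimated from fresh data. In a game, the coarse correlated equilibrium (CCE) oracle returns a pair of values, and this pair does not evolve monotonically. Their min-gap rule freezes the pair whose difference has been the smallest so far.

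This rule needs the difference to become small. It does so in a zero-sum game, where the difference consists only of exploration bonuses. In many competitive problems, however, the payoffs cancel only approximately, for example because of fees or shared costs. The same CCE oracle still applies, but the gap can now remain positive however much data is collected. This raises the following question:

> **How far from zero-sum can a Markov game be before model-free algorithms lose their optimal dependence on the horizon?**

We answer it up to logarithmic factors. Let $\rho$ bound the deviation from zero-sum at each step, and put
$$\Gamma=\min\{1+\rho^2H^2,\ H\}.$$

**Algorithm design.** We use the values of an *arbitrary* coarse equilibrium as the reference. The equilibrium that we finally output may be quite different, but all equilibria found by backward induction have values within $O(\rho H)$ of one another. Exploration is handled separately, by a routine whose value estimates are monotone.

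**Sample complexity bound.** The algorithm learns a Markov equilibrium in $\widetilde O(\Gamma H^3SAB/\epsilon^2)$ episodes. Our main result is that every model-free learner must pay the factor $\Gamma$, which a model-based learner avoids. The loss begins earlier than scaling suggests. Multiplying the rewards of a general-sum game by $\rho$ accounts for a horizon factor of at most $\rho^2H^4$, whereas the true factor is $\rho^2H^5$ for $1/H\le\rho\le1/\sqrt H$. The reason is that a player can *threaten* to destroy the same surplus $\rho H$ at every step, without ever destroying it.

**Technical analysis.** We build games whose equilibria evaluate a circuit that reads hidden tables, and we show that a learner with little memory can read these tables only in slow rounds. The main difficulty is that a mixed equilibrium may hold a gate at a tie and thereby steer the rest of the circuit. Continuity prevents us from removing ties. We instead arrange that steering requires solving a hard instance of Sperner's problem.

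### 1.1 Related Work

**Two-player zero-sum games.** The CCE oracle is due to [4], and optimistic Nash Q-learning with certified policies to [5]. The horizon-optimal rate appears in [2] for model-based methods and in [1, 6] for model-free methods. The recent work [7] proves that the usual equilibrium backups cannot be made monotone. Nearly zero-sum games have been studied for the asymptotic behavior of learning dynamics [8, 9].

**General-sum games.** Markov equilibria are learned in $\widetilde O(H^4S^2AB/\epsilon^2)$ episodes in [2]. V-learning [10] has linear dependence on $S$ but returns history-dependent policies. The paper [6] also states a general-sum extension of its $H^3$ episode bound. Theorem 4.2 shows that no such bound can hold for Markov equilibria with $\widetilde O(HSAB)$ memory.

**Single-agent RL.** Our stage lengths and the reference-advantage decomposition come from [3]. The exploration routine is a model-free version of reward-agnostic exploration [11] and active coverage [12]. The separation between model-free and model-based learning in [13] concerns function approximation rather than memory.

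**Lower bound techniques.** Memory-sample lower bounds for learning go back to [14, 15]. We simulate gates by turn-based games as in [16], and use shifted copies of a circuit as in [17]. Our bound on the information in a memory state follows the Fisher information argument of [18], and we hide bits with the inner product extractor [19]. The use of depth-robust graphs to tolerate errors in a sequential computation comes from proofs of sequential work [20].

## 2 Preliminaries

We consider a tabular episodic two-player Markov game with horizon $H$, $S$ states, action sets of sizes $A$ and $B$, and a fixed initial state $s_1$. We write $x=(h,s,a,b)$ for a tuple and $X=HSAB$ for the number of tuples. The transitions $P(\cdot\mid x)$ are unknown, and the rewards $r_1(x),r_2(x)\in[0,1]$ are known. The game is *$\rho$-nearly zero-sum* if
$$|r_1(x)+r_2(x)-1|\le\rho\qquad\text{for all }x.$$
Thus $\rho=0$ is the zero-sum case and $\rho=1$ allows every game. A game is *turn-based* if at each step and state only one player's action matters.

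**Markov policy, value function.** A joint Markov policy $\pi$ assigns a distribution over action pairs to each $(h,s)$. Let $d^\pi(x)$ be the probability that it visits $x$. Its value to player $i$ is $\langle d^\pi,r_i\rangle$. For a function $\varphi\ge0$ on tuples and a sequence $f=(f_h)$ of functions on states, define
$$\|\varphi\|_*=\max_\pi\langle d^\pi,\varphi\rangle,\qquad Pf(x)=\mathbb E_{P(\cdot|x)}f_{h+1},\qquad \mathrm{Var}_\pi(f)=\sum_xd^\pi(x)\,\mathrm{Var}_{P(\cdot|x)}(f_{h+1}).$$

**Learning objective.**

**Definition 2.1.** A joint Markov policy is a *Markov $\epsilon$-CCE* if neither player can gain more than $\epsilon$ by playing another policy against the opponent's marginals. It is a *Markov $\epsilon$-Nash equilibrium (NE)* if it is also a product policy.

**Memory.** A learner controls both players. It *uses $M$ bits* if it keeps one of $2^M$ memory states between episodes and computes its output from the final state. Its rules may be randomized, time-dependent and computationally unbounded. We call it *model-free* if $M=\widetilde O(X)$. The notation $\widetilde O$ hides powers of $\iota$, a large constant multiple of $\log(X/(\epsilon\delta))$, where $\delta$ is the failure probability.

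## 3 Algorithm Design

**Quotas and passes.** Given a budget $K$, an exploration run fixes a *quota* $n(x)$ for each sufficiently reachable tuple. We call these tuples *active*. A *pass* then collects $n(x)$ fresh transitions from every active tuple. During a pass we keep only running averages, written $\widehat Pf(x)$, and we set $\widehat Pf(x)=0$ at inactive tuples. Appendix A gives the details.

**Coarse correlated equilibrium (CCE).** A *backup* at $(h,s)$ applies a fixed CCE oracle to the matrices $Q_1(h,s,\cdot,\cdot)$ and $Q_2(h,s,\cdot,\cdot)$. It sets $V_{i,h}(s)$ to the expectation of $Q_i$ under the returned distribution. Entries at step $h$ are always clipped to $[0,H-h+1]$, and $V_{i,H+1}=0$. With $\overline Q=Q_1$ and $\underline Q=H-h+1-Q_2$, this is the oracle used in [1, 4].

**Algorithm 1** (Reference-advantage decomposition around a coarse equilibrium)

1. Compute quotas for the budgets $K$ and $K/H$. Call the corresponding passes *long* and *short*.
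2. For $h=H,\dots,1$: make a short pass, set $Q_i^{\rm ref}=r_i+\widehat PV_i^{\rm ref}$ at step $h$, and back up to obtain $V^{\rm ref}_{i,h}$.
3. If $\Gamma=H$, return the policy found in line 2.
4. Make one long pass and store $\mu_i=\widehat PV_i^{\rm ref}$ at all steps.
5. For $h=H,\dots,1$: make a short pass, set $Q_i=r_i+\mu_i+\widehat P(V_i-V_i^{\rm ref})$ at step $h$, and back up to obtain $V_{i,h}$.
6. Return the policy found in line 5.

## 4 Theoretical Analysis

### 4.1 Main Result

**Theorem 4.1.** *Let $\epsilon\le1/(H^4SAB)$. With a suitable $K$, Algorithm 1 uses $\widetilde O(HSAB)$ bits and $\widetilde O(\Gamma H^3SAB/\epsilon^2)$ episodes. With probability at least $1-\delta$, it returns a Markov $\epsilon$-CCE of any $\rho$-nearly zero-sum game. If the oracle returns Nash equilibria, the output is a Markov $\epsilon$-NE. If the empirical model may be stored, $\widetilde O(H^3SAB/\epsilon^2)$ episodes suffice for every $\rho$.*

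**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $S$. Let $\log^4S\le H\le S^c$, $\epsilon\le S^{-20}$ and $\rho\in[0,1]$. Suppose a learner uses at most $S^{1+c}$ bits and $K$ episodes. Suppose that it returns a Markov $\epsilon$-CCE with probability at least $15/16$ on every $\rho$-nearly zero-sum turn-based game with $A=B=2$. Then*
$$K\ge\frac{c\,\Gamma H^3S}{\epsilon^2\log^8S}.$$

Every NE is a CCE, so the two theorems match for both solution concepts. In their common range, and for bounded $A$ and $B$, the optimal number of episodes is $S/\epsilon^2$ times the following factor, up to logarithms.

| | $\rho\le1/H$ | $1/H\le\rho\le1/\sqrt H$ | $\rho\ge1/\sqrt H$ |
|---|---|---|---|
| Model-based | $H^3$ | $H^3$ | $H^3$ |
| Model-free | $H^3$ | $\rho^2H^5$ | $H^4$ |

The hard games differ from one known game by at most $S^{-10}$ in each transition probability. Hence a longer warm-up or a better rule for choosing the reference cannot avoid the loss. We have not optimized the exponents, and our constant $c$ is very small.

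### 4.2 Proof Outline

Steps I and II lead to Theorem 4.1, and Steps III–V to Theorem 4.2. Complete proofs are in the appendices.

**Step I:** We show that a pass is accurate along all policies at once.

**Lemma 4.3.** *With high probability, a pass with budget $K$ takes $\widetilde O(K)$ episodes. Let $|f|\le H$, and suppose that, given the quotas, each $f_{h+1}$ is independent of the samples used at step $h$. Then with high probability, for all $\pi$,*
$$\langle d^\pi,|\widehat Pf-Pf|\rangle\le\widetilde O\Big(\sqrt{X\,\mathrm{Var}_\pi(f)/K}+H^4X^2/K\Big).$$
*Different steps may use different passes with the same quotas.*

**Step II:** We show that any equilibrium is a usable reference for any other. For tables $Q$ with backed-up values $V$, define the Bellman error $e=\sum_i|Q_i-r_i-PV_i|$.

**Lemma 4.4.** *Let $(Q,V)$ and $(Q',V')$ have Bellman errors $e$ and $e'$. For all $\pi$ and $i$,*
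$$\mathrm{Var}_\pi(V_i-V_i')\le16\rho^2H^3+4H^2(\|e\|_*+\|e'\|_*).$$

For the remaining steps, assume $S$ is large, $\log^4S\le H\le S^{1/20}$, $\epsilon\le S^{-20}$ and $\rho H\ge1$. Put $\gamma=\min\{\rho H,\sqrt H\}/20$.

**Step III:** We make equilibria compute. A *network* consists of layers of wires, and an *assignment* gives each wire $w$ a value $y_w\in[0,1]$. There are two kinds of wires.

- A *gate* has a form $\Lambda(y)=\sum_wc_wy_w-b$ in the wires of the previous layer, with $c_w\in\{0,\pm1\}$ and $|b|\le S$. It must equal $1$ if $\Lambda(y)\ge1/S$, and $0$ if $\Lambda(y)\le-1/S$. In these two cases it is *forced*. Otherwise its value is arbitrary.
- A *read* $\ell$ has a table $F_\ell:[T]\to\{0,1\}$ and $T$ address wires in the previous layer, where $T$ is a power of two. It is *addressed at $j$* if these wires equal the $j$-th unit vector. It is *faulty* if it is addressed at some $j$ and its value is not $F_\ell(j)$.

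Each layer has at most one read. An *$f$-solution* for the tables $F$ is an assignment that obeys all gates and has at most $f$ faulty reads. On Boolean inputs, gates can copy and can compute AND, OR and NOT. A network is *small* if its width and $T$ are at most $S^{1/20}$ and its depth is at most $c_0H/\log S$, for a sufficiently small constant $c_0$.

**Lemma 4.5.** *For every small network and integer $f\ge1$, there is a family of $\rho$-nearly zero-sum turn-based games $\mathcal G_\theta$ with $S$ states, horizon $H$ and $A=B=2$. Each $\theta$ encodes a choice of tables, and every choice is encoded. A map independent of $\theta$ sends each Markov $\epsilon$-CCE of $\mathcal G_\theta$ to an $f$-solution for the encoded tables.*

**Step IV:** We simulate the learner by a *query algorithm*. Such an algorithm works in rounds, and in each round it chooses a set of table entries and sees their values.

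**Lemma 4.6.** *There is $K_0=\Theta(Sf^2\gamma^2/\epsilon^2)$ with the following property. Suppose a learner with $M\le S^2$ bits and $K\le HK_0$ episodes succeeds on every $\mathcal G_\theta$ with probability $15/16$. Then a query algorithm with $\lfloor K/K_0\rfloor$ rounds and $O(H^2M/S)$ queries finds an $f$-solution with probability $0.9$, for every $F$.*

**Step V:** We construct a network that needs many rounds despite faults and ties.

**Lemma 4.7.** *There is a constant $c_1\in(0,1/20)$ such that, if $H\le S^{c_1}$, the following holds for some small network and some $f=\Omega(H/\log^3S)$. Any algorithm that makes at most $S^{c_1}$ queries and finds an $f$-solution with probability $0.9$ for every $F$ needs $\Omega(H/\log^2S)$ rounds.*

Together, these steps give $K=\widetilde\Omega(HK_0)=\widetilde\Omega(\gamma^2H^3S/\epsilon^2)$.

## 5 Conclusion

We determined how the model-free sample complexity of Markov equilibria depends on the distance from zero-sum. Model-free and model-based learning agree while the total surplus $\rho H$ is of constant order. Beyond that point the cost grows as $(\rho H)^2$ until it reaches a factor of $H$. Our lower bound does not cover memory between $S^{1+c}$ and $S^2$, moderate values of $\epsilon$, or history-dependent outputs such as certified policies. We also have not determined the optimal dependence on $A$ and $B$.

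# Supplementary Materials

## A Details of Algorithm 1

**The explorer.** This routine receives artificial rewards $\varphi^k(x)\in[0,1]$, which are determined before episode $k$ and are non-increasing in $k$. It keeps a table $U$, initially equal to $H$. In episode $k$ it plays an action pair maximizing $\varphi^k+U^k$, and sets
$$W_h^k(s)=\min\Big\{H,\ \max_{a,b}\,(\varphi^k+U^k)(h,s,a,b)\Big\},\qquad W^k_{H+1}=0.$$
The visits to each tuple are divided into stages of lengths $\ell_1=H$ and $\ell_{j+1}=\lfloor(1+1/H)\ell_j\rfloor$. After an episode that completes a stage of length $\ell$ for $x$, it updates
$$U(x)\leftarrow\min\Big\{U(x),\ \frac{1+1/H}{\ell}\sum_{k\in\text{stage}}W^k_{h+1}(s^k_{h+1})+\frac{2H^2\iota}{\ell}\Big\}.$$

**Quotas.** Let $n_0=H^3\iota^2$. Run the explorer for $K$ episodes with $\varphi^k=n_0/(n_0+n^k)$, where $n^k(x)$ counts the earlier visits to $x$. Set $n=n^{K+1}$, and call $x$ active if $n(x)\ge Xn_0$.

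**Passes.** An active tuple is *unfinished* until it has been visited $n(x)$ times in the current pass. Repeatedly restart the explorer and run it for $16C_0K$ episodes, with $\varphi^k$ the indicator of the unfinished tuples. Here $C_0$ is the constant in (1) below. Stop when no tuple is unfinished, or declare failure after $\lceil\log_2(HK)\rceil+1$ runs.

**Memory.** All stored numbers are rounded up to multiples of $K^{-2}$, and the resulting errors are absorbed by the lower-order terms below. Policies and values are recomputed from the stored $Q$-tables. Hence $\widetilde O(X)$ bits suffice.

## B Proof of Lemma 4.3 (Step I)

We first show that, with high probability, a run of the explorer for $K$ episodes satisfies
$$K\|\varphi^{K+1}\|_*\le C_0\Big(\sum_{k,h}\varphi^k(x_h^k)+Xn_0\Big).\tag{1}$$
For adapted variables $Y_j\in[0,H]$, the multiplicative Chernoff bound gives
$$\sum_j\mathbb E[Y_j\mid\text{past}]\le(1+1/H)\sum_jY_j+2H^2\iota$$
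with probability $1-e^{-\iota}$. Apply this to every stage. Since $W^k$ is non-increasing in $k$, we obtain $U^{K+1}\ge PW^{K+1}$. Backward induction then gives $W_1^k(s_1)\ge W_1^{K+1}(s_1)\ge\|\varphi^{K+1}\|_*$.

A tuple has $O(H\iota)$ stages, each at most $1+1/H$ times as long as the preceding one. Therefore
$$\sum_kW_h^k(s_h^k)\le\sum_k\varphi^k(x_h^k)+(1+1/H)^2\sum_kW^k_{h+1}(s^k_{h+1})+O(SABn_0).$$
Iterating over $h$ proves (1).

In the quota run, the collected reward is $O(Xn_0\iota)$. So (1) gives $\|1/(n_0+n)\|_*=\widetilde O(X/K)$, and hence
$$\|\mathbf 1_{\rm active}/n\|_*=\widetilde O(X/K),\qquad\|\mathbf 1_{\rm inactive}\|_*=\widetilde O(H^3X^2/K).\tag{2}$$

Let $\pi^k$ be the policies of that run. The Chernoff bound gives $n(x)\le2\sum_kd^{\pi^k}(x)+O(\iota)$ for all $x$. Thus every set $\mathcal U$ of active tuples satisfies $n(\mathcal U)\le4K\|\mathbf 1_{\mathcal U}\|_*$, where $n(\mathcal U)=\sum_{x\in\mathcal U}n(x)$.

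Now let $\mathcal U\ne\emptyset$ and $\mathcal U'$ be the unfinished sets before and after one run within a pass. By (1),
$$16C_0K\|\mathbf 1_{\mathcal U'}\|_*\le C_0\big(n(\mathcal U)+Xn_0\big)\le2C_0\,n(\mathcal U).$$
So $n(\mathcal U')\le n(\mathcal U)/2$. Initially $n(\mathcal U)\le HK$, so the pass finishes in the allowed number of runs.

Finally, regard the first $n(x)$ transitions from each active $x$ in a pass as drawn independently in advance. Bernstein's inequality bounds the error at $x$ by
$$O\Big(\sqrt{\iota\,\mathrm{Var}_{P(\cdot|x)}(f_{h+1})/n(x)}+H\iota/n(x)\Big).$$
At inactive tuples the error is at most $H$. Sum against $d^\pi$ and use Cauchy–Schwarz and (2). ∎

## C Proof of Lemma 4.4 (Step II) and Theorem 4.1

**Proof of Lemma 4.4.** Let $V^*$ be the value of the zero-sum game with reward $r_1$. Let $E_h(s)$ be the largest expected sum of $e$ that a joint policy can collect from $(h,s)$, and put $t=H-h+1$. We claim that
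$$V_{1,h}\ge V_h^*-E_h,\qquad V_{2,h}\ge t-V_h^*-\rho t-E_h,\qquad V_{1,h}+V_{2,h}\le t+\rho t+E_h.$$
All three follow by backward induction, using $e+PE\le E_h(s)$ for every action pair at $(h,s)$. The first two use that a CCE gives each player at least the maximin value of that player's matrix. The third uses only linearity of the backup.

It follows that $V_{1,h}-V_h^*\in[-E_h,\,2\rho t+2E_h]$ and $V_{2,h}-(t-V_h^*)\in[-\rho t-E_h,\,\rho t+2E_h]$. The same holds for $V'$, so
$$|V_{i,h}-V'_{i,h}|\le2\rho H+2(E_h+E_h').$$
The left side is also at most $H$, so its square is at most $16\rho^2H^2+4H(E_h+E_h')$. Sum over $h$ and use $\mathbb E_\pi E_h(s_h)\le\|e\|_*$. ∎

**Proof of Theorem 4.1.** Take $K=\Gamma H^2X\iota^{C}/\epsilon^2$ for a large constant $C$, rounded up to a multiple of $H$. Clipping does not increase Bellman errors. By Lemma 4.3 with the trivial bound $\mathrm{Var}_\pi\le H^3$, and since $\epsilon\le1/(H^3X)$, the errors of lines 2 and 5 satisfy
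$$\|e^{\rm ref}\|_*+\|e\|_*\le\widetilde O\big(\sqrt{H^4X/K}+H^5X^2/K\big)\le1/H.$$

Suppose $\Gamma<H$. Fix a player $i$, and let $\pi$ be the output policy or a unilateral Markov deviation from it by $i$. Put $m_h(s)=\mathbb E_\pi[PV_i\mid h,s]$. The CCE property gives
$$D_h(s):=V_{i,h}(s)-m_h(s)+\mathbb E_\pi[e\mid h,s]\ge0.$$
By Jensen's inequality and telescoping,
$$\mathrm{Var}_\pi(V_i)\le\mathbb E_\pi\sum_h\big(V_{i,h}^2-m_h^2\big)(s_h)\le2H\,\mathbb E_\pi\sum_hD_h(s_h)\le2H(H+\|e\|_*)\le4H^2.\tag{3}$$
Lemma 4.4 gives $\mathrm{Var}_\pi(V_i-V_i^{\rm ref})=O(\Gamma H)$, and consequently $\mathrm{Var}_\pi(V_i^{\rm ref})=O(H^2)$. Applying Lemma 4.3 to the long pass and to the short passes yields
$$\langle d^\pi,|Q_i-r_i-PV_i|\rangle\le\widetilde O\big(\sqrt{\Gamma H^2X/K}+H^5X^2/K\big)\le\epsilon/2.$$
By telescoping, a deviation has value at most $V_{i,1}(s_1)+\epsilon/2$, and the output has value at least $V_{i,1}(s_1)-\epsilon/2$. A Markov policy has a Markov best response, so the output is an $\epsilon$-CCE. It is a product policy if the oracle returns product distributions.

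If $\Gamma=H$, apply (3) to line 2 instead. Lemma 4.3 with budget $K/H$ gives the same error bound.

For the last claim, store the transition counts of one pass with budget $H^2X\iota^C/\epsilon^2$ and run backward induction on them. Given the quotas, samples at different steps are independent. So Lemma 4.3 and (3) apply again. ∎

## D Proof of Lemma 4.5 (Step III)

### D.1 The games

Put
$$J=\lceil\sqrt H\rceil,\qquad m=\lceil\sqrt S\rceil,\qquad\xi=S^{-5},\qquad\eta=C_1\epsilon/(\gamma f),$$
where $C_1$ is a large constant. Note that $\eta=O(S^{-20})$ and $THJ/m=o(1)$.

**Secrets.** Take the code of Lemma H.3 with length $N=\Theta(S)$, where the implied constant is small. Let $d\ge N/2$ be its dimension, and order the coordinates so that the first $d$ determine the codeword. A pair of codewords $(u,u')$ *encodes* the bit
$$u_1u_1'\oplus\dots\oplus u_{d-1}u'_{d-1}\oplus u_d.$$
A *cell* is a table position $i=(\ell,j)$. Each cell has a pair of codewords encoding $F_\ell(j)$. We write the pair as $\theta_i\in\{\pm1\}^{2N}$, representing a bit $b$ by $(-1)^b$.

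**Expanding the network.** Let $\mathsf H$ be a Hadamard matrix of order $T$. An *outlet* is a triple $\omega=(j',k,\sigma)\in[T]\times[m]\times\{\pm1\}$. Put $\chi_j(\omega)=\sigma\mathsf H_{jj'}$. Under the uniform distribution on outlets, the functions $\chi_j$ are orthonormal and have mean zero.

Replace each layer by an even number $O(\log S)$ of layers. Each original gate is evaluated in the first of them and copied through the rest. A read with address wires $y_1,\dots,y_T$ is replaced by three parts:

- in the first layer, a gate for each outlet $\omega$, with form $\sum_j\chi_j(\omega)y_j-\sigma k/(2m)$;
- in the fourth layer, $2N$ wires called *probes*, which have no gate constraint;
- in the later layers, a decoder for each half of the probes, followed by a Boolean circuit computing the encoded bit.

For small $c_0$ there are at most $H/4$ layers. Place them on consecutive steps in *reverse* order, with the last layer at step 3. Each wire becomes a state whose owner chooses $a\in\{0,1\}$. Player 1 owns the odd layers and player 2 the even layers. In particular, player 1 owns the outlet gates and player 2 the probes. Each wire $w$ also has a *twin* state $w^0$, which always behaves as $w$ does under action $0$.

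**Payoffs.** All rewards equal $1/2$ except at absorbing terminal states. The terminal $(u_1,u_2)$ pays player $i$ an additional $\gamma u_i$, spread evenly over the last $\lfloor H/2\rfloor$ steps. We use only terminals with $|u_i|\le2J+8$ and $|u_1+u_2|\le8$. So the rewards lie in $[0,1]$ and the game is $\rho$-nearly zero-sum. From now on we measure values by the terminal labels $u_i$, and the equilibrium tolerance becomes $\epsilon/\gamma$.

**Gates.** Consider a gate with form $\sum_wc_wy_w-b$. Under action $a$:

- with probability $1/2$, it terminates with payoff $0$ to its owner and $-8a$ to the other player;
- with probability $\xi$, it draws the next state from a distribution $\mathcal D_a$;
- otherwise, it terminates at $(0,0)$.

Let $\zeta_w=1/2$ if $w$ is a gate and $\zeta_w=1/m$ if $w$ is a probe. The distribution $\mathcal D_1$ puts mass $S^{-2}/(8\zeta_w)$ on $w^0$ if $c_w=1$, and on $w$ if $c_w=-1$. The distribution $\mathcal D_0$ does the same with $w$ and $w^0$ exchanged. In addition, $\mathcal D_1$ puts mass $S^{-2}|b|$ on a terminal paying $-\mathrm{sign}(b)$ to the owner and $0$ to the other player. All remaining mass goes to $(0,0)$.

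**The track.** At each step there are *track* states, which involve no decision and carry an integer counter $z$ with $|z|\le J+1$. The probes of each read are divided as evenly as possible among the counters $|z|\le J$. If the next step contains probes and $|z|\le J$, a track state moves to a uniformly random probe with counter $z$. Otherwise it stays on the track with the same counter. After the last step of the network it terminates at $(z,-z)$.

**Probes and bargaining.** Consider probe $p$ of read $\ell$, with counter $z$. Under action $a$, it terminates at $(-8a,0)$ with probability $1/m$. Otherwise it draws an outlet $\omega$ with probability
$$\frac1{2Tm}\Big(1+a\eta\sum_j\theta_{\ell,j}(p)\chi_j(\omega)\Big).\tag{4}$$
The next two steps use states labeled by $(\omega,z)$.

1. Player 1 either *concedes*, returning to the track with counter $z-1$, or *demands*.
2. After a demand, player 2 either *accepts*, returning to the track with counter $z+1$, or *quits*. Quitting leads with equal probability to the terminal $(2z-6,-2z)$ or to the gate of $\omega$.

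**The start.** With probability $1/2$, the initial state enters the track with a uniform counter in $[-J,J]$. With probability $1/2$, it enters a chain of waiting states, one per step, which delivers the play to a uniformly random decision state.

Each step has $O(N+TmJ)\le S$ states. Only (4) depends on $\theta$.

### D.2 Equilibria give solutions

Fix a Markov $\epsilon$-CCE $\pi$. The game is turn-based, so only the owner's marginal matters at each state. Let $y_w$ be the probability of action $1$ at wire $w$. All values below are those of $\pi$.

Every decision state is reached with probability at least $S^{-2}$. Considering a deviation at a single state therefore shows:

$(*)$ *An action that is worse than its alternative by at least $S^{-9}$ has probability at most $S^{-5}$.*

**The gates are obeyed.** For the player who does not own $w$,
$$V(w^0)-V(w)=8\zeta_wy_w+O(\xi J).$$
Hence the advantage of action $1$ to the owner of a gate is $\xi S^{-2}\big(\Lambda(y)+O(S^{-3})\big)$.

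Obtain $\tilde y$ from $y$ by rounding every value that is within $S^{-5}$ of $0$ or $1$. This changes each form by at most $S^{-4}$. By $(*)$, $\tilde y$ obeys all gates of the expanded network. Assign to each original gate the value of its last copy, and to each read the output of its circuit. This assignment obeys all original gates. It remains to count the faults.

**The counter is nearly a random walk.** We prove by backward induction on time that, from any probe and under either action, the play returns to the track with counter $z+1$ or $z-1$, each with probability at least $1/2-O(1/m)$.

Assume this for all later reads. Then the later play can be coupled, with failure probability $O(H/m)$, to a simple random walk frozen at $\pm(J+1)$. So each later track state has value $(z,-z)+O(HJ/m)$.

At the current read, quitting has value $(z-3,\,-z-2y_\omega)+O(\xi J)$. By $(*)$, up to probability $O(S^{-5})$:

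- if $\tilde y_\omega=1$, player 2 accepts, so player 1 demands and the counter rises;
- if $\tilde y_\omega=0$, player 2 would quit, so player 1 concedes and the counter falls.

Whatever the address wires are, for each $j'$ and all but at most one $k$, the two gates $(j',k,\pm1)$ are forced and have opposite values. Also, (4) is within $\eta T$ of uniform. This proves the claim, with a constant that does not grow during the induction.

**Few reads are faulty.** Suppose read $\ell$ is addressed at $j$. Then $\tilde y_\omega=(1+\chi_j(\omega))/2$, so outlet $\omega$ is worth $-z-\chi_j(\omega)+O(HJ/m)$ to player 2. By (4) and orthonormality, the advantage of action $1$ at probe $p$ is
$$(1-1/m)\,\eta\,\big(-\theta_{\ell,j}(p)+O(THJ/m)\big).$$
Thus the better action is the codeword bit $u_p$ of cell $(\ell,j)$, by a margin of at least $\eta/2$.

Call a probe *interior* if $|z|\le J-2\sqrt{H/\log S}$. All but $o(N)$ probes of a read are interior. By reversing paths, the ideal walk is at $z$ after $t$ reads with probability $1/(2J+1)$ times the probability that a walk from $z$ stays in $[-J,J]$ for $t$ steps. Since $t\le H/\log S$, Kolmogorov's inequality makes the latter at least $3/4$ for interior $z$. The coupling error is $o(1/J)$. So each interior probe is reached with probability $\Omega(1/N)$, even if the actions at the probes are changed.

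Now let player 2 switch to the better action at all probes of addressed reads. The gain is the sum of the advantages weighted by the new visiting probabilities. It is at most $\epsilon/\gamma$, so
$$\sum_{\text{addressed reads}}\ \sum_{p\text{ interior}}|y_p-u_p|=O\big(N\epsilon/(\gamma\eta)\big)=O(Nf/C_1).$$
By Lemma H.3, a faulty read contributes at least $\kappa N-o(N)$ to this sum. For large $C_1$ there are at most $f$ faulty reads. ∎

## E Proof of Lemma 4.6 (Step IV)

### E.1 Linearizing the learner

Divide the episodes into *windows* of $S^5$ episodes. The *transcript* is the sequence of memory states at the ends of the windows. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the game with $\theta=0$ in (4).

Fix a window and its initial memory state. A transition from probe $p$ of read $\ell$ to outlet $\omega$ under action $1$ has likelihood ratio $1+\eta\langle\theta,v\rangle$ relative to $\mathbb P_0$. Here $v$ has the entries $\chi_j(\omega)$ at the coordinates $((\ell,j),p)$ and is zero elsewhere. Let $Y$ be the sum of these vectors over one episode, so that $\|Y\|_1\le HT\le S$.

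Under any behavior, an episode visits a given probe with probability $O(J/S)$. Under $\mathbb P_0$ the vectors $v$ are martingale differences. So, given the earlier episodes, $Y$ has mean zero and covariance at most $O(J/S)$ times the identity.

Let $Z$ be the sum of $\eta Y$ over the window, and put $\nu=\eta S^6$. Then $\|Z\|_1\le\nu$, and the window has likelihood ratio $1+\langle\theta,Z\rangle+O(\nu^2)$. For a final memory state $w$, put $g=\mathbb E_0[Z\mid w]$. Its probability in $\mathcal G_\theta$ is
$$\mathbb P_0(w)\big(1+\langle\theta,g\rangle+O(\nu^2)\big).$$
Write $g_i$ for the block of $g$ belonging to cell $i$. We claim that
$$\mathbb E_0g=0,\qquad\|g\|_1\le\nu,\qquad\mathbb E_0\|g_i\|^2\le S^5\eta^2,\qquad\mathbb E_0\|g\|^2=O(S^4\eta^2JM).\tag{5}$$
The first three statements follow from the corresponding ones for $Z$, by Jensen's inequality.

For the last, let $\sigma^2$ be a large constant multiple of $S^4\eta^2J$. For unit vectors $a$ and $0<\lambda\le1/(\eta S)$, the covariance bound gives $\mathbb E_0e^{\lambda\langle a,Z\rangle}\le e^{\lambda^2\sigma^2}$. Fix $w$ and take $a=g/\|g\|$. Jensen's inequality gives $\mathbb P_0(w)e^{\lambda\|g\|}\le e^{\lambda^2\sigma^2}$. With $b=\ln(1/\mathbb P_0(w))$, optimizing over $\lambda$ yields
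$$\|g\|\le2\sigma\sqrt b+2\eta Sb.$$
There are $2^M$ states, so $\mathbb E_0b\le M$ and $\mathbb E_0b^2=O(M^2)$. Since $M\le S^2$, this proves (5).

Define the *linearized* law of a transcript $\tau$ by
$$\mathbb L_\theta(\tau)=\mathbb P_0(\tau)\prod_t\big(1+\langle\theta,g_t\rangle\big),$$
where $g_t$ is the vector of window $t$. The KL divergence from the true law to this one is $O(\nu^4)$ per window. Over at most $S^2/\eta^2$ episodes it is $O(\eta^2S^{21})=o(1)$, so we may work with $\mathbb L_\theta$.

Let $\mathbb L_F$ be the average of $\mathbb L_\theta$ over all $\theta$ encoding $F$. The *energy* of cell $i$ in $\tau$ is $\sum_t\|g_{t,i}\|^2$. It can be computed from $\tau$ without knowing $\theta$.

### E.2 Cells with low energy are hidden

Let $\alpha=1/3600$, and call a cell *low* in $\tau$ if its energy is at most $\alpha N$.

**Lemma E.1.** *Fix $F$ and a number of windows. For each $\tau$, let $F^\tau$ differ from $F$ only on cells that are low in $\tau$. Then $\sum_\tau|\mathbb L_F(\tau)-\mathbb L_{F^\tau}(\tau)|\le e^{-\Omega(N)}$.*

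*Proof.* For a set $\mathcal U$ of cells, let $F\oplus\mathcal U$ be $F$ with these cells flipped, and define
$$\Delta_{\mathcal U}(\tau)=\sum_{\mathcal V\subseteq\mathcal U}(-1)^{|\mathcal U\setminus\mathcal V|}\,\mathbb L_{F\oplus\mathcal V}(\tau).$$
By Möbius inversion, $\mathbb L_{F\oplus\mathcal W}-\mathbb L_F=\sum_{\emptyset\ne\mathcal U\subseteq\mathcal W}\Delta_{\mathcal U}$. There are at most $S$ cells. So it suffices to prove, for each $\mathcal U$ of size $k\ge1$, that
$$\sum_{\tau:\ \text{all cells of }\mathcal U\text{ are low}}|\Delta_{\mathcal U}(\tau)|\le(4e^{-N/15})^k.\tag{6}$$

Exactly half of the pairs of codewords encode each bit. Hence $|\Delta_{\mathcal U}(\tau)|=2^k\,|\mathbb E[\psi\,\mathbb L_\theta(\tau)]|$. In this expectation the codewords in $\mathcal U$ are independent and uniform, the other cells encode $F$, and $\psi=\pm1$ is the parity of the bits encoded in $\mathcal U$.

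Condition on the cells outside $\mathcal U$. Write $\theta_{\mathcal U}=(\theta',\theta'')$, separating first and second codewords, and write $g_{t,\mathcal U}=(g_t',g_t'')$ accordingly. With $a_t=1+\langle\theta_{\mathcal U^c},g_{t,\mathcal U^c}\rangle$,
$$1+\langle\theta,g_t\rangle=\tfrac12\big(a_t+2\langle\theta',g_t'\rangle\big)+\tfrac12\big(a_t+2\langle\theta'',g_t''\rangle\big).$$
So $\mathbb L_\theta(\tau)/\mathbb P_0(\tau)$ is an average of products
$$\Pi(\theta_{\mathcal U})=\prod_t\big(a_t+\langle\theta_{\mathcal U},v_t\rangle\big),$$
taken over all choices of $v_t=(2g_t',0)$ or $v_t=(0,2g_t'')$. Fix one sequence of choices.

The product $\Pi$ is a positive function of $\theta'$ times a positive function of $\theta''$. For a single cell, the sign matrix of the encoded bit is a Hadamard matrix of order $2^{d-1}$ tensored with a $2\times2$ sign matrix. As an averaging operator on $L^2$, it has norm $2^{-(d-1)/2}$. Taking tensor powers gives
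$$|\mathbb E[\psi\Pi]|\le2^{-k(d-1)/2}\max\Pi.$$

To bound the maximum, run projected online gradient ascent on $[-1,1]^{2Nk}$ for the concave functions $\ln(a_t+\langle\cdot,v_t\rangle)$. Start at $0$ and use step size $\lambda=1/\sqrt{8\alpha}$. Its iterates $\hat\theta_t$ depend only on earlier windows. The gradients have norm at most $4\|g_{t,\mathcal U}\|$. If all cells of $\mathcal U$ are low, the standard regret bound [21] is therefore
$$\frac{2Nk}{2\lambda}+\frac\lambda2\cdot16\alpha Nk\le\frac{Nk}{10}.$$
Thus $\max\Pi\le e^{Nk/10}\prod_t(a_t+\langle\hat\theta_t,v_t\rangle)$. By (5), the last product is a positive martingale of mean one under $\mathbb P_0$.

Summing over $\tau$ and averaging over the choices bounds the left side of (6) by $(2\cdot2^{-(d-1)/2}e^{N/10})^k$. Since $d\ge N/2$, this proves (6). ∎

### E.3 The query algorithm

Let $K_0$ be the largest multiple of $S^5$ with $K_0\eta^2\le\alpha N/8$. Then $K_0=\Theta(S/\eta^2)=\Theta(Sf^2\gamma^2/\epsilon^2)$. Put $R=\lfloor K/K_0\rfloor$, and let the learner idle so that it runs for $R+1$ *blocks* of $K_0$ episodes.

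Call a block *bad* if some cell gains energy at least $\alpha N/2$ during it. Conditional probabilities under $\mathbb L_\theta$ are at most twice those under $\mathbb P_0$. By (5), the energy increments of a cell are at most $\nu^2$, and their conditional means sum to at most $\alpha N/4$ over a block. By Chebyshev's inequality, a block is bad with probability $O(S\nu^2)$.

Let $\tau_k$ be the transcript of the first $k$ blocks. For $k=0,\dots,R$, the query algorithm does the following.

1. Query all cells with energy at least $\alpha N/2$ in $\tau_k$. There are none when $k=0$.
2. Let $F'$ agree with $F$ on these cells and be zero elsewhere.
3. Sample $\tau_{k+1}$ from $\mathbb L_{F'}(\cdot\mid\tau_k)$.

Finally, it applies the learner's output rule and the map of Lemma 4.5. It uses $R$ rounds of queries.

Under $\mathbb L_F$, the expected total variation error of the $k$-th sampling step is at most
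$$\mathbb L_F(\text{block }k+1\text{ is bad})+\sum_{\tau_{k+1}:\text{ last block not bad}}|\mathbb L_F-\mathbb L_{F'}|(\tau_{k+1})+\sum_{\tau_k}|\mathbb L_F-\mathbb L_{F'}|(\tau_k).$$
In both sums, $F'$ differs from $F$ only on low cells, so Lemma E.1 applies. Adding over $k$ shows that the simulated transcript is within $o(1)$ of $\mathbb L_F$.

By (5), the expected total energy of the first $R$ blocks is $O(RJM)$. So with probability $0.99$, only $O(RJM/N)=O(H^2M/S)$ cells are queried. Abort if this bound would be exceeded. The success probability is at least $15/16-0.01-o(1)\ge0.9$. ∎

## F Proof of Lemma 4.7 (Step V)

Let $n$ be a large power of two, to be chosen below.

### F.1 Rounding with a Sperner coloring

Fix a Sperner coloring of side $n$, as defined in Lemma H.2. Let $\phi$ send each grid point of color $i$ to the $i$-th unit vector. Extend $\phi$ affinely to the small triangles, and then homogeneously to $\mathbb R_+^3$. This map is $O(n)$-Lipschitz, preserves the sum of the coordinates, and keeps zero coordinates equal to zero. It is evaluated by reading the colors of one small triangle. Unless that triangle is trichromatic, the result has a zero coordinate.

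For $x\in[0,n]^4$ and $\sigma\in\{0,1\}^4$, put
$$\lambda_\sigma(x)=\prod_{i=1}^4\big(1-\mathrm{dist}(x_i,\,2\mathbb Z+\sigma_i)\big).$$
These 16 numbers form a probability vector. If $\lambda_\sigma(x)>0$, there is a unique lattice point $p_\sigma(x)\equiv\sigma\pmod 2$ with $\|p_\sigma(x)-x\|_\infty<1$. This point is locally constant on the set where $\lambda_\sigma>0$.

Apply $\phi$ successively to each of the $\binom{16}{3}=560$ triples of coordinates of $\lambda(x)$, and call the result $\Psi(x)$. For large $n$, the map $\Psi$ is $n^{561}$-Lipschitz in the maximum norm. Define $\mathrm{rd}(x)=p_\sigma(x)$, where $\sigma$ is the first maximizer of $\Psi_\sigma(x)$. Call $x$ *regular* if this evaluation meets no trichromatic triangle. Put $\delta_0=n^{-563}$.

**Lemma F.1.** *On a set of regular points of diameter at most $24\delta_0$, the map $\mathrm{rd}$ takes at most two values.*

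*Proof.* At a regular point, every triple of coordinates of $\Psi$ contains a zero. So $\Psi$ has at most two nonzero coordinates there.

Fix a point $x$ of the set. Let $x'$ be any point of the set, with maximizer $\sigma$. Then $\Psi_\sigma(x')\ge1/2$, so $\Psi_\sigma>0$ on the whole segment from $x'$ to $x$. Hence $\lambda_\sigma>0$ on that segment, and $\mathrm{rd}(x')=p_\sigma(x)$. Finally, $\sigma$ lies in the support of $\Psi(x)$, which has at most two elements. ∎

### F.2 The network

Take the graph of Lemma H.1 on $L$ vertices, and put $f=\lfloor c_2L/\log L\rfloor$. Each vertex $v$ has a function $G_v:\{0,\dots,n\}^4\to[n]^2$. It also has a *label*, consisting of wires indexed by $(i,k)\in\{1,2\}\times[n]$. The $i$-th coordinate of the label is the sum of the wires $(i,\cdot)$.

We process the vertices in topological order and copy the labels forward. Let $x_v\in[0,n]^4$ consist of the coordinates of the two parent labels as they arrive at $v$, with zeros for a missing parent. Vertex $v$ is implemented in three parts.

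1. **Sampling.** For each coordinate of $x_v$ and each $k\in[n/\delta_0]$, a gate compares the coordinate with $k\delta_0$. There are 24 *copies*, and copy $t$ uses the gates with $k\equiv t\pmod{24}$. In each coordinate, its *sample* is its largest threshold whose gate equals $1$, or $0$ if there is none.
2. **Lookup.** Each copy computes $p=\mathrm{rd}(\text{sample})$, reads $G_v(p)$, and outputs the bits $\mathbf 1\{G_v(p)_i\ge k\}$.
3. **Voting.** Label wire $(i,k)$ compares the sum of the 24 corresponding outputs with $b_i$, where $b_1=4.5$ and $b_2=9.5$.

A lookup needs $O(\log n)$ one-bit reads. The table of each read is one bit of the coloring or one bit of $G_v$, so $T=O(n^4)$. The state of a copy consists of its sample and the bits read so far, and takes $n^{O(1)}$ values. Represent it by one indicator wire per value. The initial state, each address, each new state and the outputs are then ANDs or ORs of literals.

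With the reads performed one at a time, the network has depth $O(L\log n)$ and width $n^{O(1)}+2nL$. Choose $n=S^{\Theta(1)}$ and $L=\Theta(H/\log^2S)$ with small enough constants, and choose $c_1$ so that $S^{c_1}\le n^{1/3}$. The network is then small, and $f=\Omega(H/\log^3S)$.

Consider an assignment that obeys all gates. Call a copy *clean* if all its sampling gates are forced. Each coordinate has at most one unforced gate, so at least 20 copies are clean. Their samples lie in $x_v-[0,24\delta_0]^4$. Let $\mathcal P_v$ be the set of values of $\mathrm{rd}$ on these samples. Each point of $\mathcal P_v$ is within distance $2$ of $x_v$.

**Lemma F.2.** *Suppose that $v$ has no faulty read and that its clean samples are regular. Then for some $i$ and some $p\in\mathcal P_v$, the label wires $(i,\cdot)$ are Boolean and sum to $G_v(p)_i$.*

*Proof.* The clean copies compute correctly. By Lemma F.1, $a$ of them use a point $p$ and the other $a'$ use a point $p'$. If only one point occurs, take $a'=0$ and $p'=p$. Let $g=24-a-a'\le4$.

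The sum at wire $(i,k)$ lies in $au+a'u'+[0,g]$, where $u=\mathbf 1\{G_v(p)_i\ge k\}$ and $u'=\mathbf 1\{G_v(p')_i\ge k\}$. Note that $b_i\in[a',a'+g]$ exactly when $24-b_i\in[a,a+g]$. The interval $[a,a+g]$ contains at most one of $4.5,\ 9.5,\ 14.5,\ 19.5$. So for some $i$, the threshold $b_i$ lies in neither $[a,a+g]$ nor $[a',a'+g]$. Also $g<b_i<a+a'$.

Hence each wire $(i,k)$ is forced and equals $\mathbf 1\{au+a'u'>b_i\}$. This is one of the functions $u$, $u'$, $u\wedge u'$, $u\vee u'$, and it is the same function for all $k$. In each case the wires sum to $G_v(p)_i$ or to $G_v(p')_i$. ∎

### F.3 Counting rounds

Suppose an algorithm makes at most $n^{1/3}$ queries in $R<c_2L-1$ rounds, and finds an $f$-solution with probability $0.9$ for all tables. We use it to solve Sperner's problem.

Given query access to a coloring, draw the functions $G_v$ independently and uniformly, and run the algorithm. Count a query to a bit of $G_v(p)$ as a query to the whole entry. Then evaluate $\mathrm{rd}$ on all clean samples of its output, using the true coloring, and report any trichromatic triangle that is met. For the analysis, query all entries $G_v(p)$ with $p\in\mathcal P_v$ in an extra round $R+1$. In total there are $O(n^{1/3})$ queries.

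Say that a *coincidence* occurs if an entry $G_u(p)$, first queried in round $t$, has a coordinate within $2$ of a coordinate of a lattice point queried in rounds $1,\dots,t$. The entry is uniform and independent of those points. So a coincidence has probability $O(n^{2/3}/n)=o(1)$.

Suppose that the output is an $f$-solution, that there is no coincidence, and that no trichromatic triangle is met. Delete the at most $f$ vertices with faulty reads. Let $t_v$ be the first round in which some $G_v(p)$ with $p\in\mathcal P_v$ is queried.

Consider a remaining edge $u\to v$. Boolean wires are copied exactly. So by Lemma F.2, a coordinate of $x_v$ equals $G_u(p)_i$ for some $p\in\mathcal P_u$. Every point of $\mathcal P_v$ has a coordinate within $2$ of this number. Since there is no coincidence, all these points are first queried strictly after $G_u(p)$. Thus $t_v>t_u$.

By Lemma H.1, a path with $c_2L$ vertices remains. Hence $R+1\ge c_2L$, a contradiction.

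Our procedure therefore finds a trichromatic triangle with probability $0.9-o(1)$, for every coloring, using $O(n^{1/3})$ queries. This contradicts Lemma H.2. So $R\ge c_2L-1=\Omega(H/\log^2S)$. ∎

## G Proof of Theorem 4.2

Suppose first that $\rho H<1$, so that $\Gamma\le2$. Theorem 7 of [22] gives a family of MDPs with two actions, known rewards, $2^d+2$ states and any horizon $H\ge3d$. On this family, finding an $\epsilon$-optimal policy with probability $15/16$ takes $\Omega(H^32^d/\epsilon^2)$ episodes when $\epsilon\le H/24$, even if the policy may be randomized. An MDP is a zero-sum game in which player 2 has no effect. Taking $2^d=\Theta(S)$ proves the claim.

Now suppose $\rho H\ge1$, so that $\gamma^2\ge\Gamma/800$. Take $c\le c_1/4$, and apply Lemma 4.5 to the network of Lemma 4.7. If $K\le HK_0$, then Lemma 4.6 gives a query algorithm with $\lfloor K/K_0\rfloor$ rounds and $O(S^{3c})\le S^{c_1}$ queries. By Lemma 4.7, $K/K_0=\Omega(H/\log^2S)$. This also holds trivially if $K>HK_0$. Hence
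$$K=\Omega\Big(\frac{H}{\log^2S}\cdot\frac{Sf^2\gamma^2}{\epsilon^2}\Big)=\Omega\Big(\frac{\Gamma H^3S}{\epsilon^2\log^8S}\Big).\qquad∎$$

## H Supporting Lemmas

**Lemma H.1** ([23], building on Erdős, Graham and Szemerédi). *There is $c_2>0$ such that, for all large $L$, some directed acyclic graph on $L$ vertices with indegree at most two has the following property. After any $c_2L/\log L$ vertices are deleted, a directed path with at least $c_2L$ vertices remains.*

**Lemma H.2** (Theorem 8 of [24]). *A Sperner coloring of side $n$ colors the points of the probability simplex in $\mathbb R^3$ whose coordinates lie in $\frac1n\mathbb Z$. It uses three colors, and color $i$ is forbidden where coordinate $i$ is zero. A randomized algorithm that finds a trichromatic small triangle with probability $2/3$ in every such coloring needs $\Omega(\sqrt n)$ queries.*

The last lemma is Zémor's decoder [25] for the expander codes of Sipser and Spielman. We include the proof because our inputs may be fractional.

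**Lemma H.3.** *There is $\kappa>0$ such that the following holds for some $N$ within a constant factor of any given large length. There are a binary linear code of length $N$ and dimension at least $N/2$, and a network of gates with width $O(N)$ and depth $O(\log N)$. If the input $y\in[0,1]^N$ satisfies $\|y-u\|_1\le\kappa N$ for a codeword $u$, then the output is forced to equal $u$.*

*Proof.* Let $\beta=1/100$, and let $D$ be a large constant multiple of $100$. Take a linear code of length $D$, rate at least $3/4$ and distance greater than $2\beta D$. Take a $D$-regular bipartite graph with $N$ edges and second singular value at most $\beta D/4$. Our codewords are the edge labelings that restrict to a local codeword at every vertex. Counting constraints shows that the dimension is at least $N/2$.

Call a wire *wrong* if it does not exactly equal the corresponding bit of $u$. First compare each input with $1/2$, which leaves at most $4\kappa N$ wrong wires. Then process the two sides of the graph alternately. At each vertex of the current side, and for each local codeword, a gate tests whether the $\ell_1$ distance to that codeword is below $\beta D+1/2$. Each edge receives the OR of the tests whose codeword has a $1$ on that edge.

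Call a vertex *bad* if it has more than $\beta D$ wrong wires. At any other vertex, all tests are forced and all wires are corrected. With $\kappa=\beta^2/8$, the first set of bad vertices has size at most $\beta N/(2D)$.

Let $\mathcal X$ be a bad set of at most this size, and let $\mathcal Y$ be the next one. The expander mixing lemma gives
$$\beta D|\mathcal Y|\le\frac{D^2|\mathcal X||\mathcal Y|}{N}+\frac{\beta D}{4}\sqrt{|\mathcal X||\mathcal Y|},$$
so $|\mathcal Y|\le|\mathcal X|/4$. After $O(\log N)$ iterations no wire is wrong. ∎
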